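# A Short Proof of the Local Contraction Theorem for Cadzow Plug-and-Play Gradient Descent, With a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cadzow plug-and-play gradient descent (CPGD) recovers Dirac streams from linear measurements by alternating gradient steps with Cadzow denoising. Its main guarantee, due to Simeoni, Besson, Hurley and Vetterli, states that the update map is locally Lipschitz with an explicit constant, and contractive for a range of step sizes. We show by two three-dimensional examples that this theorem is false as printed. Two repairs are needed: the locality assumption must bear on the input of the denoiser, and the lower bound on the step size must involve the smallest eigenvalue of the Gram matrix. We then give a short, self-contained proof of the repaired theorem, with the original Lipschitz constant, for any number of denoising steps and any energy bound. The proof linearises a single Cadzow step and concludes with the spectral theorem and the Cauchy–Schwarz inequality. Local convergence and stability to noise follow.**

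***Index Terms*—Finite rate of innovation, Cadzow denoising, plug-and-play methods, truncated SVD, fixed-point convergence.**

## I. Introduction

A periodic stream of $K$ Diracs is not bandlimited, yet finitely many samples determine it. This observation underlies *finite rate of innovation (FRI)* sampling [1]. Reconstruction exploits the fact that a Toeplitz matrix of Fourier coefficients of the stream has rank $K$. Noise destroys this structure, and Blu *et al.* [2] restore it with *Cadzow denoising* [3], which projects in turn onto low-rank and Toeplitz matrices.

Pan *et al.* [4] extended FRI to general linear measurements. For this setting, Simeoni *et al.* [5] introduced *Cadzow plug-and-play gradient descent (CPGD)*, in which every gradient step is followed by a few Cadzow steps. Their main result on CPGD, [5, Theorem 3], asserts that the update map is a local contraction. We know of no other proof of it.

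The argument of [5] uses four lemmas and bounds each projection separately. Unfortunately, this route cannot succeed. It needs the truncated SVD to be non-expansive around a matrix of rank $K$ [5, Lemma B.3], whereas Breiding and Vannieuwenhoven [6] computed its local Lipschitz constant to be $\sigma_K/(\sigma_K-\sigma_{K+1})$. This exceeds one whenever $\sigma_{K+1}>0$. The argument also uses the non-expansiveness of a weighted projection in an unweighted norm, and the step size range in [5, Lemma B.1] is miscalculated.

In this paper, we bound the denoiser as a whole, through its derivative at a single point. That derivative is built from the powers of one self-adjoint operator with spectrum in $[0,1]$. An elementary inequality then gives a bound *strictly* below the constant of [5], and the margin absorbs the nonlinearity. No manifold theory, density argument or lemma from [5] is needed. We stress that we do not prove the printed statement, which is false. We prove it with two changes, and show that neither can be omitted. The results of [5] on exact proximal steps concern another algorithm and are not discussed.

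Several ingredients are known. The derivative of the truncated SVD at a matrix of rank $K$ is classical [7], [8], as is the Lipschitz property of continuous selections [9]. We reprove both in a few lines. Our main inequality is a three-term variant of firm non-expansiveness [10]. The mismatch between the Frobenius and Euclidean norms in Cadzow denoising was studied by Wang *et al.* [11]. The idea of taking the gradient in the metric of the denoiser, used in Section IV-C, comes from [12], [13].

The paper proceeds as follows:

- Section II fixes the notation.
- Section III recalls the printed theorem and gives the counterexamples.
- Section IV states the repaired theorem and its consequences, and Section V concludes.
- Appendix A contains the entire proof of the main theorem. Appendices B to D contain the other proofs.

## II. Preliminaries

### A. Toeplitzification Operator

Let $N=2M+1$ and $1\le K\le P\le M$. For $x=(x_{-M},\dots,x_M)\in\mathbb C^N$, let $T_P(x)$ be the $(N-P)\times(P+1)$ Toeplitz matrix with entries $x_{-M+P+i-j}$. The matrix $\Gamma=T_P^*T_P$ is diagonal and counts how often each entry of $x$ is repeated, so that

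$$I\preceq\Gamma\preceq(P+1)I. \tag{1}$$

The pseudoinverse $T_P^\dagger=\Gamma^{-1}T_P^*$ averages along diagonals. We have $T_P^\dagger T_P=I$, and $\Pi_{\mathbb T_P}=T_PT_P^\dagger$ is the orthogonal projection onto Toeplitz matrices. Besides the Euclidean norm, we use the norm $\|\cdot\|_\Gamma$ of the inner product

$$\langle u,v\rangle_\Gamma:=\langle T_P(u),T_P(v)\rangle_F=\langle\Gamma u,v\rangle .$$

The signals of interest form the set

$$\mathcal A_K:=\{a\in\mathbb C^N:\operatorname{rank}T_P(a)=K\}.$$

Derivatives are taken over the reals throughout.

### B. Cadzow Denoising

Let $\Pi_{\mathcal H_K}$ be the projection onto matrices of rank at most $K$. It is computed by truncating the SVD, and is multivalued when $\sigma_K=\sigma_{K+1}>0$. For $\rho\in\,]0,+\infty]$, define the *Cadzow step* and the projection onto the energy ball by

$$C:=T_P^\dagger\,\Pi_{\mathcal H_K}T_P,\qquad B(x):=\frac{\rho\,x}{\max\{\rho,\|x\|_2\}},$$

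with $B=I$ if $\rho=+\infty$. The denoiser with $n\geq1$ steps is

$$H_n:=(C\circ B)^n. \tag{2}$$

This is the map $T_P^\dagger[\Pi_{\mathbb T_P}\Pi_{\mathcal H_K}\Pi^W_{\mathbb B^W_\rho}]^nT_P$ of [5]. Indeed, the weight matrix $W$ used there equals $\Gamma_{ii}^{-1/2}$ at the $\Gamma_{ii}$ positions holding the $i$-th entry of $x$. Hence $\|W\odot T_P(x)\|_F=\|x\|_2$, and the radial projection $\Pi^W_{\mathbb B^W_\rho}$ maps $T_P(x)$ to $T_P(B(x))$.

### C. The CPGD Update

Given data $y\in\mathbb C^L$, an injective $G\in\mathbb C^{L\times N}$ and a step size $\tau>0$, CPGD iterates $x_{k+1}=U_{\tau,n}(x_k)$, where

$$U_{\tau,n}:=H_n\circ D_\tau,\qquad D_\tau(x):=x-2\tau G^H(Gx-y).$$

Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $2G^HG$, and set

$$L_\tau:=\max\{|1-\tau\alpha|,|1-\tau\beta|\},\qquad\widetilde L_\tau:=\sqrt{P+1}\,L_\tau .$$

## III. The Printed Statement

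Theorem 3 of [5] makes two assertions:

1) $U_{\tau,n}$ is single-valued and $\widetilde L_\tau$-Lipschitz on those $x$ for which $T_P(x)$ lies in a neighbourhood of a matrix of rank $K$.

2) $\widetilde L_\tau<1$, so that $U_{\tau,n}$ is locally contractive, whenever

$$\frac1\beta\Big(1-\frac1{\sqrt{P+1}}\Big)<\tau<\frac1\beta\Big(1+\frac1{\sqrt{P+1}}\Big). \tag{3}$$

The first assertion overlooks that the denoiser acts on $D_\tau(x)$, which can be far from $x$. It leaves the neighbourhood unspecified, but the next example excludes every non-vacuous choice.

*Proposition 1 (Failure of the Locality Assumption):* Let $K=P=M=1$, $G=\operatorname{diag}(1,1/\sqrt2,1)$, $y=0$ and $\tau=1/\beta$. For all $n$ and $\rho$, there is no nonempty open set on which $U_{\tau,n}$ is single-valued.

*Proof:* See Appendix B. ■

The second assertion cannot be saved by a better constant or by another norm. Without any noise, CPGD can diverge from points arbitrarily close to the true signal.

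*Proposition 2 (Failure of the Step Size Range):* Let $K=P=M=1$ and $\rho=+\infty$. Let $G$ be the $3\times3$ identity with the row $(4,-6,4)$ appended. Let $a=(1,1,1)\in\mathcal A_1$ and $y=Ga$. For all $n$ and all $0<\tau<2/\beta$, in particular for all $\tau$ in (3),

$$U_{\tau,n}(a+sa)=a+(1+2\tau)s\,a,\qquad\forall s\ge0. \tag{4}$$

*Proof:* See Appendix B. ■

## IV. Local Fixed-Point Convergence

### A. The Contraction Theorem

The following result is the repaired form of [5, Theorem 3].

*Theorem 1 (Local Contraction of CPGD):* Let $n\ge1$, $\rho\in\,]0,+\infty]$ and $a\in\mathcal A_K$. There is a radius $r(a)>0$, independent of $G$, $y$ and $\tau$, such that $H_n$ is single-valued and $\sqrt{P+1}$-Lipschitz on the ball

$$\mathcal V_a:=\{z\in\mathbb C^N:\|z-a\|_2<r(a)\}.$$

Consequently, whenever $D_\tau(x),D_\tau(z)\in\mathcal V_a$, the map $U_{\tau,n}$ is single-valued at $x$ and $z$, and

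$$\|U_{\tau,n}(x)-U_{\tau,n}(z)\|_2\le\widetilde L_\tau\|x-z\|_2. \tag{5}$$

Finally, $\widetilde L_\tau<1$ if and only if

$$\frac1\alpha\Big(1-\frac1{\sqrt{P+1}}\Big)<\tau<\frac1\beta\Big(1+\frac1{\sqrt{P+1}}\Big). \tag{6}$$

*Proof:* See Appendix A. ■

*Remark (Relation to the Printed Assertions):* If $2\tau\|G^H(Ga-y)\|_2<r(a)$, then $D_\tau^{-1}(\mathcal V_a)$ is a neighbourhood of $a$. Assertion 1) then holds exactly as printed around the matrix $T_P(a)$. Nothing is lost by considering Toeplitz centres only, since small neighbourhoods of other matrices contain no $T_P(x)$ at all. When $\alpha=\beta$, the ranges (3) and (6) coincide.

*Remark (A Smaller Constant):* The proof shows that $\sqrt{P+1}$ may be replaced throughout by any $\ell>\sqrt{1+2P/3}$, with $r(a)$ depending on $\ell$.

*Remark (Conditioning):* The range (6) is nonempty if and only if $\beta/\alpha<(\sqrt{P+1}+1)/(\sqrt{P+1}-1)$. This threshold is below $2$ for $P\geq 9$. The experiments of [5] have $P\ge9$ and $\beta/\alpha\ge5.9$, so their observed convergence is not explained by this contraction bound.

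### B. Convergence of the Iterates

The first part of the next result is the repaired form of [5, Corollary 1]. The second part assumes nothing about the trajectory beyond its starting point.

*Corollary 1 (Local Convergence and Stability):* Let $\tau$ satisfy (6), and assume one of the following:

- (i) For each $k$, both $D_\tau(x_k)$ and $D_\tau(x_{k+1})$ lie within $r(a_k)/2$ of some $a_k\in\mathcal A_K$.
- (ii) We have $y=Ga+\epsilon$ with $a\in\mathcal A_K$ and $\|a\|_2\le\rho$. Moreover $\|x_0-a\|_2\le r(a)$, and
$$\delta:=\frac{2\tau\sqrt{P+1}\,\|G^H\epsilon\|_2}{1-\widetilde L_\tau}\le r(a).$$

Then $x_k$ converges to a fixed point $x_\star$ of $U_{\tau,n}$, and

$$\|x_\star-x_k\|_2\le\frac{\widetilde L_\tau^k}{1-\widetilde L_\tau}\|x_1-x_0\|_2,\qquad\forall k\geq1. \tag{7}$$

In case (ii), we also have $\|x_\star-a\|_2\le\delta$.

*Proof:* See Appendix C. ■

### C. Recovering the Full Step Size Range

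The divergence in Proposition 2 arises because the gradient step and the denoiser are adapted to different inner products. As for linear denoisers [12], [13], rescaling the gradient removes the conflict. The modified algorithm is locally contractive on all of (3), whatever the conditioning of $G$.

*Proposition 3 (Rescaled CPGD):* Let $\rho=+\infty$, $0<\tau<2/\beta$ and $D'_\tau(x):=x-2\tau\Gamma^{-1}G^H(Gx-y)$. There is a $q<1$ such that every $a\in\mathcal A_K$ has a neighbourhood $\mathcal V'_a$ with the following property: $H_n\circ D'_\tau$ is single-valued and $q$-Lipschitz for $\|\cdot\|_\Gamma$ on $(D'_\tau)^{-1}(\mathcal V'_a)$.

*Proof:* See Appendix D. ■

## V. Conclusion

The local contraction theorem for CPGD holds with its original constant once the locality assumption and the step size range are corrected. Its proof reduces to one derivative and one inequality. Without a conditioning assumption the true signal can be an unstable fixed point, and a diagonal rescaling of the gradient prevents this. It would be interesting to identify the property of irregular time sampling that makes the unscaled algorithm converge in practice.

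## Appendix A
## Proof of Theorem 1

We use two lemmas. The first one identifies the derivative of a Cadzow step.

*Lemma A.1 (Linearised Cadzow Step):* Let $a\in\mathcal A_K$. Then $C(a)=a$, and $C$ is single-valued and smooth near $a$. Its derivative $A$ at $a$ is self-adjoint for $\langle\cdot,\cdot\rangle_\Gamma$, with spectrum in $[0,1]$.

*Proof:* For $X$ near $R:=T_P(a)$ we have $\sigma_K(X)>\sigma_{K+1}(X)$. The truncated SVD is therefore unique, and

$$X-\Pi_{\mathcal H_K}(X)=E(X)\,X\,E'(X),$$

where $E(X)$ and $E'(X)$ are the spectral projectors of $XX^H$ and $X^HX$ for all but their $K$ largest eigenvalues. These projectors are smooth in $X$, being integrals of resolvents along a fixed contour.

Since $E(R)R=0$ and $RE'(R)=0$, the right-hand side vanishes at $R$, and the product rule leaves a single term in its derivative there:

$$J:\Delta\mapsto E(R)\,\Delta\,E'(R).$$

The map $J$ is an orthogonal projector. Hence $I-A=T_P^\dagger JT_P$ satisfies $\langle(I-A)u,v\rangle_\Gamma=\langle JT_P(u),T_P(v)\rangle_F$. It is thus self-adjoint and lies between $0$ and $I$. ■

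The second lemma passes to the Euclidean norm, with a constant strictly below $P+1$.

*Lemma A.2 (Three-Term Inequality):* For $0\le j\le n$ and $v\in\mathbb C^N$,

$$\|A^nv\|_2^2+\|(A^j-A^n)v\|_2^2\le\big(1+\tfrac23P\big)\|v\|_2^2. \tag{A.1}$$

*Proof:* Split $v=v_1+v_2+v_3$, with

$$v_1=A^nv,\qquad v_2=(A^j-A^n)v,\qquad v_3=(I-A^j)v.$$

For $\lambda\in[0,1]$, the numbers $\lambda^n$, $\lambda^j-\lambda^n$ and $1-\lambda^j$ are nonnegative and sum to one. Their squares sum to at most one, so the spectral theorem gives $\sum_i\|v_i\|_\Gamma^2\le\|v\|_\Gamma^2$.

Write $\|u\|_\Gamma^2=\|u\|_2^2+\|Su\|_2^2$ with $S=(\Gamma-I)^{1/2}$. By Cauchy–Schwarz, $\sum_i\|Sv_i\|_2^2\ge\frac13\|Sv\|_2^2$. Subtracting, we get

$$\sum_i\|v_i\|_2^2\le\|v\|_2^2+\tfrac23\|Sv\|_2^2,$$

and $\|Sv\|_2^2\le P\|v\|_2^2$ by (1). ■

We can now prove the theorem. Put $\ell=\sqrt{P+1}$ and $\ell_0=\sqrt{1+2P/3}$, so that $\ell_0<\ell$. By the mean value inequality, a smooth map whose derivative at $a$ has norm at most $\ell_0$ is $\ell$-Lipschitz on a ball around $a$. By the chain rule, $C^j$ is smooth near $a$, with derivative $A^j$ at $a$.

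*1) Inactive Energy Bound:* Suppose that $\|a\|_2<\rho$, which includes the case $\rho=+\infty$. Then $H_n=C^n$ near $a$, and $\|A^n\|_2\le\ell_0$ by (A.1). Hence $H_n$ is $\ell$-Lipschitz on a ball around $a$.

*2) Active Energy Bound:* Suppose that $\|a\|_2\ge\rho$. Since $C(tx)=tC(x)$ for $t>0$, induction on $n$ in (2) gives, near $a$,

$$H_n(x)=\frac{\rho\,C^n(x)}{\max\{\rho,\|x\|_2,\|C(x)\|_2,\dots,\|C^{n-1}(x)\|_2\}}.$$

Thus $H_n$ is single-valued and continuous near $a$. At each point it agrees with one of the smooth maps

$$f_n=C^n,\qquad f_j=\rho\,C^n/\|C^j\|_2\quad(0\le j<n).$$

Let $Qv=\Re\langle v,a\rangle\,a/\|a\|_2^2$ be the orthogonal projector onto the real line $\mathbb Ra$. For $j<n$, the derivative of $f_j$ at $a$ is

$$\frac{\rho}{\|a\|_2}\big(A^n-QA^j\big)=\frac{\rho}{\|a\|_2}\big[(I-Q)A^n-Q(A^j-A^n)\big].$$

The two terms in brackets have orthogonal ranges, so (A.1) bounds the norm of this derivative by $\ell_0$. All of $f_0,\dots,f_n$ are therefore $\ell$-Lipschitz on a common ball around $a$.

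The same then holds for $H_n$. Indeed, take $x,z$ in the ball and $j$ with $H_n(x)=f_j(x)$. Let $x'$ be the last point of the segment $[x,z]$ at which $H_n=f_j$. Then $\|H_n(x)-H_n(x')\|_2\le\ell\|x-x'\|_2$. If $x'\ne z$, the closed sets $\{H_n=f_i\}$ with $i\ne j$ cover $]x',z]$, and hence also $[x',z]$. We repeat the argument on $[x',z]$ with one map fewer, and add up the resulting inequalities.

*3) Gradient Step:* The linear part $I-2\tau G^HG$ of $D_\tau$ is Hermitian with extreme eigenvalues $1-\tau\beta$ and $1-\tau\alpha$. So $D_\tau$ is $L_\tau$-Lipschitz, which gives (5). Lastly, $\ell L_\tau<1$ means that $1-1/\ell<\tau\alpha$ and $\tau\beta<1+1/\ell$, which is (6). ■

## Appendix B
## Proofs of Propositions 1 and 2

In both examples, $T_1(u,t,w)=\begin{bmatrix}t&u\\w&t\end{bmatrix}$.

*Proof of Proposition 1:* Here $\beta=2$ and $D_\tau(u,t,w)=(0,t/2,0)$. If $t\ne0$, then $B$ maps this vector to $(0,s,0)$ with $0<|s|\le\rho$, whose Toeplitz matrix is $sI$. Both matrices

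$$\frac s2\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad\frac s2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$$

are best rank-one approximations of $sI$. They are Toeplitz, and their generators have norm $\sqrt3|s|/2<\rho$, so later denoising steps leave them unchanged. Hence $U_{\tau,n}$ is multivalued on the dense set $\{t\ne0\}$. ■

*Proof of Proposition 2:* Let $g=(4,-6,4)$ and $e=(1,-1,1)$. Then $G^HG=I+gg^\top$, so $\beta=138$ and $G^HGa=(9,-11,9)=10e-a$. It follows that

$$D_\tau(a+sa)=\big(1+(1+2\tau)s\big)a-20\tau s\,e.$$

The matrices $T_1(a)$ and $T_1(e)$ are symmetric, of rank one and of norm $2$, with orthogonal ranges. Since $20\tau<20/69<1$, the coefficient of $a$ is the larger in modulus. The first Cadzow step therefore removes exactly the term in $e$, and later steps change nothing. This proves (4). ■

## Appendix C
## Proof of Corollary 1

Write $\ell=\sqrt{P+1}$. Note that $H_n(z)=B(z)$, with no ambiguity, whenever $\operatorname{rank}T_P(z)\le K$.

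*Case (i):* By (5), $\|x_{k+1}-x_k\|_2\le\widetilde L_\tau^k\|x_1-x_0\|_2$. Summing the geometric series gives convergence to some $x_\star$, together with (7). It remains to see that $x_\star$ is fixed. Let $z_k=D_\tau(x_k)$, which tends to $z_\star=D_\tau(x_\star)$.

If $r(a_k)\not\to0$, then $z_\star\in\mathcal V_{a_k}$ for some $k$. Thus $H_n$ is single-valued and continuous near $z_\star$, and $x_\star=\lim H_n(z_k)=H_n(z_\star)$.

If $r(a_k)\to0$, then $a_k\to z_\star$, so $\operatorname{rank}T_P(z_\star)\le K$. Moreover,

$$\|x_{k+1}-B(a_k)\|_2=\|H_n(z_k)-H_n(a_k)\|_2\le\ell\,r(a_k)\to0.$$

Hence $x_\star=B(z_\star)=H_n(z_\star)$ in this case too.

*Case (ii):* We have $D_\tau(x)-a=(I-2\tau G^HG)(x-a)+2\tau G^H\epsilon$. For $\|x-a\|_2\le r(a)$, this yields

$$\ell\,\|D_\tau(x)-a\|_2\le\widetilde L_\tau\|x-a\|_2+(1-\widetilde L_\tau)\delta\le r(a). \tag{C.1}$$

As $\ell>1$, we get $D_\tau(x)\in\mathcal V_a$. Since $H_n(a)=a$, the left-hand side of (C.1) bounds $\|U_{\tau,n}(x)-a\|_2$. So $U_{\tau,n}$ is a contraction of the closure of $\mathcal V_a$ into itself, and Banach's theorem gives $x_\star$ and (7). Taking $x=x_\star$ in (C.1) gives $\|x_\star-a\|_2\le\delta$. ■

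## Appendix D
## Proof of Proposition 3

The operator $2\Gamma^{-1}G^HG$ is self-adjoint for $\langle\cdot,\cdot\rangle_\Gamma$. By (1), its Rayleigh quotient $2\|Gv\|_2^2/\|v\|_\Gamma^2$ lies in $[\alpha/(P+1),\beta]$. Hence $D'_\tau$ is $p$-Lipschitz for $\|\cdot\|_\Gamma$, with

$$p=\max\Big\{\Big|1-\frac{\tau\alpha}{P+1}\Big|,\,|1-\tau\beta|\Big\}<1.$$

By Lemma A.1, the derivative $A^n$ of $H_n=C^n$ at $a$ has $\Gamma$-norm at most one. So $H_n$ is $2/(1+p)$-Lipschitz for $\|\cdot\|_\Gamma$ on a ball $\mathcal V'_a$ around $a$. The claim follows with $q=2p/(1+p)<1$. ■

## References

[1] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, 2002.

[2] T. Blu, P.-L. Dragotti, M. Vetterli, P. Marziliano, and L. Coulot, "Sparse sampling of signal innovations," *IEEE Signal Process. Mag.*, vol. 25, no. 2, 2008.

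[3] J. A. Cadzow, "Signal enhancement: A composite property mapping algorithm," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, no. 1, 1988.

[4] H. Pan, T. Blu, and M. Vetterli, "Towards generalized FRI sampling with an application to source resolution in radioastronomy," *IEEE Trans. Signal Process.*, vol. 65, no. 4, 2017.

[5] M. Simeoni, A. Besson, P. Hurley, and M. Vetterli, "CPGD: Cadzow plug-and-play gradient descent for generalised FRI," *IEEE Trans. Signal Process.*, vol. 69, 2021, arXiv:2006.06374.

[6] P. Breiding and N. Vannieuwenhoven, "Sensitivity of low-rank matrix recovery," 2021, arXiv:2103.00531.

[7] A. S. Lewis and J. Malick, "Alternating projections on manifolds," *Math. Oper. Res.*, vol. 33, no. 1, 2008.

[8] T. Vu, E. Chunikhina, and R. Raich, "Perturbation expansions and error bounds for the truncated singular value decomposition," 2020, arXiv:2009.07542.

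[9] W. W. Hager, "Lipschitz continuity for constrained processes," *SIAM J. Control Optim.*, vol. 17, no. 3, 1979.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[11] H. Wang, J.-F. Cai, T. Wang, and K. Wei, "Fast Cadzow's algorithm and a gradient variant," 2019, arXiv:1906.03572.

[12] R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, "On plug-and-play regularization using linear denoisers," 2021, arXiv:2105.05177.

[13] P. Nair, R. G. Gavaskar, and K. N. Chaudhury, "Fixed-point and objective convergence of plug-and-play algorithms," 2021, arXiv:2104.10348.
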